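\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sd}{\mathbin{\triangle}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}

\title{Which and how many win-lose games are needed to compute
a Nash equilibrium in a two-person game given by an oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By a theorem of Gurvich (1975), a finite two-person game $(g;u,w)$ has a
Nash equilibrium (NE) in pure strategies if its game form $g$ is tight, that is,
if all $2^p$ win-lose games on its $p$ outcomes are determined.
The algorithms of Le Roux and of Gurvich and Naumova find a NE with about $p$
calls to an oracle solving these games.
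We weaken the assumption and reduce the number of calls.
Call a set of outcomes monotone if it is closed under increasing $u$ and
decreasing $w$, and let $N$ be the number of non-empty monotone sets.
If the win-lose games of the monotone sets are determined, then a NE exists and
can be found with $\lceil\log_2 N\rceil$ calls and polynomial additional time.
For all payoffs of which at least one has no ties, this is exactly the
deterministic worst-case number of calls over the tight
(not necessarily surjective) game forms.
It is $\Theta(\sqrt p)$ on average over independent uniformly random preferences.
For payoffs without ties and surjective game forms, we also find the unique minimal
family of win-lose games whose determinacy guarantees a NE.
As an application to game forms that are not tight, we prove that a two-person
game on a finite digraph with a fixed initial position has a NE in pure stationary
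strategies if both players evaluate their own local rewards by the same one of
the functionals $\sup$, $\inf$, $\limsup$, $\liminf$.
\end{abstract}

\begin{keyword}
Nash equilibrium \sep game form \sep tightness \sep oracle \sep
query complexity \sep increasing subsequence \sep parity game \sep
stationary strategy.

AMS subjects: 91A05, 91A43, 68Q25
\end{keyword}
\end{frontmatter}

\section{Introduction}
\label{s-intro}
We begin with an informal account of the results.
The definitions follow in Sections \ref{s-def} and \ref{s-lex}.

A game of Alice and Bob consists of a game form $g$, which assigns one of $p$
outcomes to each pair of strategies, and of two payoffs $u$ and $w$ on the outcomes.
Every set $S$ of outcomes defines a win-lose game, or {\em $\pm1$ game},
in which Alice wants the outcome to be in $S$ and Bob does not.
The form is {\em tight} if all these $2^p$ games are determined.
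Gurvich \cite{Gur75,Gur89} proved that tightness guarantees a
Nash equilibrium (NE) in pure strategies for all $u$ and $w$.
Gurvich and Naumova \cite{GN23,GN22a} showed that a special,
{\em lexicographically safe} (lexsafe), NE can be computed in polynomial time
when a tight form is given by a polynomial oracle for its $\pm1$ games.
A closely related algorithm of Le Roux \cite{LR14} asks for
the winners of $p$ such games and for two winning strategies.

For zero-sum payoffs much less is needed.
Only the threshold sets of $u$ have to be determined, and a saddle point is
found by dichotomy with $\lceil\log_2p\rceil$ calls.
This suggests two questions about an arbitrary pair $(u,w)$.
Which $\pm1$ games must be determined? How many of them must be solved?

Call $S$ {\em monotone} if, together with an outcome, it contains every outcome
that is at least as good for Alice and at most as good for Bob.
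Let $N=N(u,w)$ be the number of non-empty monotone sets.
In the absence of ties, $N$ is the number of non-empty increasing subsequences
of the permutation that relates the two preferences.
We prove the following.

\begin{itemize}
\item If the monotone sets are determined, then a NE exists and can be found with
$\lceil\log_2N\rceil$ calls and polynomial additional time
(Theorem \ref{t-upper}). Tightness is not assumed.

\item If $u$ or $w$ has no ties, then every deterministic algorithm that sees $g$
only through the oracle needs $\lceil\log_2N\rceil$ calls on some tight form,
which need not use all the outcomes (Theorem \ref{t-lower}).
Thus, the bound is exact for each such pair of payoffs separately.

\item If neither payoff has ties, then determinacy of a family of sets guarantees
a NE in all finite surjective forms if and only if the family contains every monotone
set that includes Alice's best outcome and excludes Bob's (Theorem \ref{t-which}).
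\end{itemize}

The number $\lceil\log_2N\rceil$ never exceeds $p$.
It equals $p$ for identical strict preferences and $p\ge2$, but its mean is
$\Theta(\sqrt p)$ for independent uniformly random ones.
If $u$ and $w$ take $k$ and $l$ values, then it is at most $k+l$,
whereas merging equivalent outcomes and applying \cite{LR14} gives $kl$.

The equilibrium is obtained by the exchange used in \cite{LR14,GN23}:
from a set that Alice can enforce, delete the outcome that Bob likes most and add
all outcomes that Alice prefers to it.
In those papers the exchange is applied to the lexicographically best set
that Alice can enforce, and the calls are spent on finding this set.
Our main observation is that, on the monotone sets, the exchange is exactly the
passage to the next set in the lexicographical order.
Hence, all monotone sets form one list that does not depend on $g$, and
any place in it where the winner changes from Alice to Bob yields a NE.

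This NE need not be lexsafe, and the loss cannot be avoided:
for some payoffs a lexsafe NE takes exponentially more calls than an arbitrary one.
Still, the theorem of \cite{GN23} on lexsafe NE also has a version
without tightness, in which only the up-sets of a known order of conflict
are determined. Both facts are proven in Section \ref{s-safe}.

In the last section we consider forms that are not tight.
In particular, we obtain NE in pure stationary strategies for two-person games on
finite digraphs with a fixed initial position, in which both players use the same one
of the functionals $\sup$, $\inf$, $\limsup$, $\liminf$.

\section{Basic definitions}
\label{s-def}
\subsection{Game forms, payoffs, and Nash equilibria}
Let $X$ and $Y$ be non-empty sets of strategies of Alice and Bob, and let $\Omega$
be a finite set of $p$ outcomes.
A {\em game form} is a mapping $g:X\times Y\to\Omega$.
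Unless we say so, $g$ need not be surjective, and $X,Y$ need not be finite.
The {\em supports} of strategies $x\in X$ and $y\in Y$ are
$g(x)=\{g(x,y')\mid y'\in Y\}$ and $g(y)=\{g(x',y)\mid x'\in X\}$.

Alice maximizes $u:\Omega\to\mathbb R$ and Bob maximizes $w:\Omega\to\mathbb R$.
A payoff {\em has no ties} if it is injective.
A pair $(x,y)$ is a {\em NE} of the game $(g;u,w)$ if its outcome $g(x,y)$
maximizes $u$ over $g(y)$ and maximizes $w$ over $g(x)$.
All strategies in this paper are pure.

\subsection{Win-lose games and tightness}
We identify a set $S\subseteq\Omega$ with its $\pm1$ game.
A strategy $x$ of Alice {\em wins} $S$ if $g(x)\subseteq S$, and
a strategy $y$ of Bob {\em wins} $S$ if $g(y)\cap S=\emptyset$.
At most one of the players has a winning strategy.
If one of them does, then $S$ is {\em determined}.
The form $g$ is {\em tight} if every $S\subseteq\Omega$ is determined;
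see \cite{EF70,GN23} for equivalent definitions.

\subsection{Oracles}
Given a determined set $S$, an {\em oracle} $\cO$ returns the winner and a winning
strategy. This is one {\em call}.
We do not count the trivial calls $S=\Omega$ and $S=\emptyset$,
which only return an arbitrary strategy of Alice or of Bob.
An algorithm knows $\Omega,u,w$ and learns about $g$ only from its calls.

\subsection{The lexicographical order}
Suppose that $\Omega=\{1,\dots,p\}$ and $u(1)\le\dots\le u(p)$. Set
$$\nu(S)=\sum_{j\in S}2^{p-j}.$$
For distinct sets $S$ and $T$ we have $\nu(S)>\nu(T)$ if and only if
the least element of their symmetric difference $S\sd T$ belongs to $S$.
A strategy $x$ of Alice is {\em lexsafe} \cite{GN23} if it minimizes $\nu(g(x))$.
Its support is the set of least $\nu$ among the sets that Alice wins.
In a {\em lexsafe NE} of Alice she plays such a strategy.

\section{Tightness and solvability}
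\label{s-known}
For comparison, we state the known results. Our proofs do not depend on them.

\begin{theorem}
\label{t-known}
Let $g$ be a finite game form.
\begin{enumerate}
\item[(a)] {\rm(\cite{Gur75,Gur89})}
The game $(g;u,w)$ has a NE for all $u,w$ if and only if $g$ is tight.
\item[(b)] {\rm(\cite{GN23})}
Let $g$ be given by an oracle $\cO$ such that
{\rm(I)} $\cO$ lists the outcomes,
{\rm(II)} $g$ is tight, and
{\rm(III)} every $\pm1$ game is solved in time polynomial in $|\cO|$.
Then a lexsafe NE exists and can be computed in polynomial time.
\item[(c)] {\rm(\cite[Section 2]{LR14})}
If $g$ is tight, then a NE can be found by asking for the winners of at most $p$
games and for the winning strategies in two games.
\end{enumerate}
\end{theorem}

We will need (II) and (III) only for the monotone sets.
Instead of (I), it suffices to list the values of $u$ and of $w$, since
all pairs of these values can be taken as the outcomes.

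\section{Lexicographical theorem for monotone sets}
\label{s-lex}
\subsection{Monotone sets and Pareto chains}
For outcomes $i,j$ write $i\sqsubseteq j$ if $u(i)\le u(j)$ and $w(i)\ge w(j)$.
A set $U\subseteq\Omega$ is {\em monotone} if $i\in U$ and $i\sqsubseteq j$
imply $j\in U$. Let $N=N(u,w)$ be the number of non-empty monotone sets.

Merging outcomes with equal payoff vectors changes neither the NE nor the
$\pm1$ games of the monotone sets.
So in this section we assume that the payoff vectors are distinct.
Then $\sqsubseteq$ is a partial order.
Number the outcomes $1,\dots,p$ so that $u$ does not decrease and,
among outcomes with equal $u$, the payoff $w$ decreases. Then
\begin{equation}
\label{e-order}
i\sqsubseteq j\quad\Longleftrightarrow\quad i\le j\ \text{ and }\ w(i)\ge w(j).
\end{equation}

A {\em Pareto chain} is a non-empty set of payoff vectors that can be listed so that
both coordinates strictly increase.
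Two outcomes are incomparable in $\sqsubseteq$ exactly when both players
strictly prefer the same one of them.
Hence, the Pareto chains are the non-empty antichains of $\sqsubseteq$.
Taking minimal elements is a bijection from the monotone sets to the antichains.
Therefore, $N$ {\em is the number of Pareto chains}.

\subsection{The list of monotone sets}
List all monotone sets in decreasing order of $\nu$:
$$\Omega=U_0,\ U_1,\ \dots,\ U_N=\emptyset.$$
For $t<N$, define the {\em corner} $c_t$ as the least of the elements of $U_t$
that maximize $w$ over $U_t$.

\begin{theorem}
\label{t-lex}
For $0\le t<N$ we have
\begin{equation}
\label{e-next}
U_{t+1}=(U_t\setminus\{c_t\})\cup\{c_t+1,\dots,p\}.
\end{equation}
In any game form, if Alice's strategy $x$ wins $U_t$ and Bob's strategy $y$ wins
$U_{t+1}$, then $(x,y)$ is a NE with outcome $c_t$.
\end{theorem}

\begin{proof}
Write $c=c_t$ and let $V$ be the right-hand side of \eqref{e-next}.
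Every $j\in U_t$ with $j<c$ has $w(j)<w(c)$.
By \eqref{e-order}, $c$ is minimal in $U_t$ with respect to $\sqsubseteq$, and so
$U_t\setminus\{c\}$ is monotone.
The set $\{c+1,\dots,p\}$ is monotone too.
Thus, $V$ is monotone, and $\nu(V)<\nu(U_t)$.

Let $W$ be any monotone set with $\nu(W)<\nu(U_t)$, and let $k=\min(W\sd U_t)$.
Then $k\in U_t\setminus W$.
If $k>c$, then $c\in W$, and $c\sqsubseteq k$ because $w(c)\ge w(k)$.
This gives $k\in W$, a contradiction.
If $k=c$, then $W\subseteq V$.
If $k<c$, then $k=\min(W\sd V)$ and $k\in V$.
In the last two cases $\nu(W)\le\nu(V)$. Hence, $V=U_{t+1}$.

For the second claim, note that $g(x,y)\in U_t\setminus U_{t+1}=\{c\}$.
Since $g(x)\subseteq U_t$, the outcome $c$ maximizes $w$ over $g(x)$.
Since $g(y)$ is disjoint from $U_{t+1}$, we have $g(y)\subseteq\{1,\dots,c\}$, and
$c$ maximizes $u$ over $g(y)$.
\end{proof}

For example, let $u=(1,2,3,4)$ and $w=(2,4,1,3)$. Then $N=7$ and the list is
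$$
\begin{array}{c|cccccccc}
t   & 0    & 1   & 2  & 3   & 4  & 5 & 6 & 7\\ \hline
U_t & 1234 & 134 & 13 & 234 & 34 & 3 & 4 & \emptyset\\
c_t & 2    & 4   & 1  & 2   & 4  & 3 & 4 &
\end{array}
$$
The sets are not nested, so the winner may change several times along the list.

\subsection{Determining the set $U_t$ in polynomial time}
The list may be exponentially long, but the usual method of counting completions
gives access to any of its members.

\begin{proposition}
\label{p-rank}
The number $N$ and, for a given $t$, the set $U_t$ can be computed with $O(p^2)$
comparisons of payoffs and operations on integers not exceeding $2^p$.
\end{proposition}

\begin{proof}
Build a set by deciding about $j=1,\dots,p$ in turn.
Let $m$ be the maximum of $w$ over the elements already taken,
with $m=-\infty$ if there are none.
By \eqref{e-order}, the result is monotone if and only if we take $j$ whenever
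$w(j)\le m$. In the other case we call $j$ free.
The number $n(j,m)$ of ways to complete the set from step $j$ satisfies
$n(p+1,m)=1$ and
$$
n(j,m)=
\begin{cases}
n(j+1,m), & w(j)\le m,\\
n(j+1,w(j))+n(j+1,m), & w(j)>m.
\end{cases}
$$
This table has $O(p^2)$ entries, and $N+1=n(1,-\infty)$.
At a free $j$, the completions containing $j$ precede the others in the list.
So, to obtain $U_t$, we take a free $j$ if $t<n(j+1,w(j))$;
otherwise we omit $j$ and subtract $n(j+1,w(j))$ from $t$.
\end{proof}

\section{Computing a NE with few calls}
\label{s-calls}
\subsection{The upper bound}

\begin{theorem}
\label{t-upper}
Let $(g;u,w)$ be a game in which every monotone set is determined.
Then it has a NE formed by winning strategies for two monotone sets.
Such a NE can be found with at most $\lceil\log_2N\rceil$ calls, all on monotone sets,
and additional time polynomial in $p$.
More generally, $r$ rounds of at most $q$ simultaneous calls suffice whenever
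$(q+1)^r\ge N$.
\end{theorem}

\begin{proof}
We keep two indices $s<t$, a strategy of Alice winning $U_s$, and a strategy of Bob
winning $U_t$. Initially $s=0$ and $t=N$.
In one round, choose at most $q$ integers that cut $[s,t]$ into intervals of length
at most $\lceil(t-s)/(q+1)\rceil$.
Compute the corresponding sets by Proposition \ref{p-rank} and call the oracle on them.
Alice wins at $s$, Bob wins at $t$, and all chosen sets are determined.
Hence, for one of the intervals Alice wins at the left end and Bob wins at the right end.
Replace $[s,t]$ by this interval.

After $r$ rounds $t-s\le\lceil N/(q+1)^r\rceil=1$, and Theorem \ref{t-lex} gives a NE.
For $q=1$ we can take $r=\lceil\log_2N\rceil$.
\end{proof}

The search itself uses only the names of the winners.
As in Theorem \ref{t-known}(c), strategies are needed for just two sets.

\subsection{Threshold game forms}
\label{ss-threshold}
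For a non-empty $Z\subseteq\Omega=\{1,\dots,p\}$ define a game form $g_Z$ by
\begin{gather*}
X=\{S\subseteq\Omega\mid\nu(S)\ge\nu(Z)\},\qquad
Y=\{T\subseteq\Omega\mid\nu(T)<\nu(Z)\},\\
g_Z(S,T)=\min(S\sd T).
\end{gather*}
Since $\nu(S)>\nu(T)$, the outcome lies in $S\setminus T$.
Thus, Alice's strategy $S$ wins the game $S$, and Bob's strategy $T$ wins the game $T$.
Every set is a strategy of one of the players, so $g_Z$ is tight.
We equip it with the oracle that, given $S$, names the winner and returns
the strategy $S$. A call then reveals only whether $\nu(S)\ge\nu(Z)$.

There is a simpler description of $g_Z$.
Put $a=\min(S\sd Z)$, with $a=\infty$ for $S=Z$, and put $b=\min(T\sd Z)$.
Then $a\notin Z$ and $b\in Z$. Hence, $a\ne b$ and $g_Z(S,T)=\min(a,b)$.
All these values occur: take $S=Z$ or $S=Z\cup\{a\}$, and $T=Z\setminus\{b\}$.
So, up to repeated strategies, Alice chooses
$a\in(\Omega\setminus Z)\cup\{\infty\}$, Bob chooses $b\in Z$, and the smaller number
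is the outcome. This is a stopping game similar to Rosenthal's centipede \cite{Ros81}.

\begin{proposition}
\label{p-unique}
Let $u$ have no ties, let $0\le t<N$, and let $Z_t=\{j\in U_t\mid j\le c_t\}$.
Then every NE of $(g_{Z_t};u,w)$ has the outcome $c_t$.
\end{proposition}

\begin{proof}
Let $(a,b)$ be a NE. If $a<b$, then Alice gains by switching to $\infty$,
because $u(b)>u(a)$. Hence, $b<a$ and the outcome is $b$.
Suppose that $b<c_t$, and let Bob switch to $c_t$.
If $c_t<a$, then he gets $c_t$, and $w(c_t)>w(b)$ by the definition of the corner.
If $a<c_t$, then he gets $a$.
In this case $a\notin U_t$, while $b\in U_t$ and $b<a$; so $w(a)>w(b)$
by \eqref{e-order}. Bob gains in both cases, a contradiction.
\end{proof}

\subsection{The lower bound}

\begin{theorem}
\label{t-lower}
Fix $\Omega$ and payoffs $u,w$, at least one of which has no ties.
Consider algorithms that, for every finite tight form $g:X\times Y\to\Omega$ and every
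oracle for it, output a NE or just the outcome of a NE.
\begin{enumerate}
\item[(a)] If a deterministic algorithm uses at most $r$ rounds of at most $q$
simultaneous calls, then $(q+1)^r\ge N$.
In particular, the optimal worst-case number of calls is exactly
$\lceil\log_2N\rceil$.
\item[(b)] A randomized algorithm that succeeds with probability at least $2/3$
makes at least $\log_2(N/3)$ calls in the worst case.
\end{enumerate}
\end{theorem}

\begin{proof}
Swapping the players preserves the number of Pareto chains, so we may assume that $u$
has no ties. Run the algorithm on the forms $g_{Z_t}$, $t=0,\dots,N-1$.
By Proposition \ref{p-unique}, it has to find $c_t$.
This is also true if it outputs a pair $(S,T)$, because the outcome $\min(S\sd T)$
of this pair does not depend on $t$.

Formula \eqref{e-next} has two consequences.
First, $\nu(Z_t)=\nu(U_{t+1})+1$, which strictly decreases with $t$.
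Thus, each call only compares $t$ with a threshold.
Second, $c_t\notin U_{t+1}$, and so $c_t\ne c_{t+1}$ for $t<N-1$.

For a deterministic algorithm, the indices $t$ that agree with the answers received
so far form an interval. One round splits it into at most $q+1$ intervals.
So $\{0,\dots,N-1\}$ is finally split into at most $(q+1)^r$ intervals, on each of which
the output is constant.
Since $c_t\ne c_{t+1}$, each of them consists of one index.
Together with Theorem \ref{t-upper}, this proves (a).

For (b), suppose that at most $r$ calls are made, and fix the random choices.
We obtain at most $2^r$ intervals.
In an interval with $\ell$ indices, the output is correct for at most $(\ell+1)/2$ of them.
So it is correct for at most $(N+2^r)/2$ indices in total.
Averaging over the random choices gives $(N+2^r)/2\ge2N/3$, that is, $2^r\ge N/3$.
\end{proof}

\begin{remark}
The forms $g_Z$ need not be surjective.
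To make them so, add $p$ copies of the row $\Omega$ and one copy of the column
$\emptyset$, and write $1,\dots,p$ in the entries where the new rows meet the new column.
The old strategies keep their supports.
Hence, the oracle remains valid, and the NE among the old pairs remain the same.
Thus, Theorem \ref{t-lower} also holds for surjective forms,
if the algorithm must output a NE made of strategies received from the oracle.
\end{remark}

\subsection{The number of calls in special cases}

\begin{proposition}
\label{p-cases}
Let $Q=\lceil\log_2N(u,w)\rceil$.
\begin{enumerate}
\item[(a)] If a longest Pareto chain has $h$ elements, then
$h-1\le Q\le\min\{p,\lceil h\log_2(ep/h)\rceil\}$.
\item[(b)] If $u$ and $w$ take at most $k$ and $l$ values, then
$N<\binom{k+l}{k}$ and $Q\le k+l$.
For $k\le l$ and $l\ge2$, the optimal deterministic number of calls, in the worst case
over such payoffs and tight forms, is $\Theta(k\log(1+l/k))$.
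\item[(c)] If the preferences are independent uniformly random linear orders on $\Omega$,
then $\sqrt p-1\le\mathbb E\,Q\le3\sqrt p+1$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) We have $2^h-1\le N\le\sum_{i=1}^h\binom pi\le\min\{2^p,(ep/h)^h\}$.

(b) A Pareto chain is determined by its two projections, which have equal sizes. Hence,
$$N+1\le\sum_{i\ge0}\binom ki\binom li=\binom{k+l}{k}
\le\min\{2^{k+l},(e(1+l/k))^k\}.$$
For the lower bound, let $d=\lfloor l/k\rfloor$, $\Omega=\{1,\dots,kd\}$,
$u(j)=\lceil j/d\rceil$, and $w(j)=j$.
Then $N+1=(d+1)^k$, and Theorem \ref{t-lower} applies because $w$ has no ties.

(c) We use the standard estimates for increasing subsequences.
A given set of $i$ outcomes is a Pareto chain with probability $1/i!$. So
$$\mathbb E\,N=\sum_{i\ge1}\binom pi\frac1{i!}
\le\sum_{i\ge0}\Bigl(\frac{p^{i/2}}{i!}\Bigr)^2\le e^{2\sqrt p},$$
and the upper bound follows from Jensen's inequality.
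Let $h'$ be the largest size of a set on which the preferences are opposite.
By the Erd\H os--Szekeres theorem \cite{ES35}, $hh'\ge p$, and so $h+h'\ge2\sqrt p$.
Since $h$ and $h'$ have the same distribution, $\mathbb E\,h\ge\sqrt p$.
It remains to apply (a).
\end{proof}

\begin{remark}
Let the payoffs take arbitrarily many values in $[0,1]$, and round them down to
multiples of $\varepsilon$.
In a NE of the rounded game, no player can gain more than $\varepsilon$ in the original one.
So, if the monotone sets of the rounded game are determined, then an $\varepsilon$-NE is
found with at most $2/\varepsilon+2$ calls, however many outcomes there are.
\end{remark}

\section{The $\pm1$ games needed for the existence of a NE}
\label{s-which}
\subsection{Summary}
In this section neither $u$ nor $w$ has ties.
Let $\alpha$ and $\beta$ be the best outcomes of Alice and of Bob, respectively.
Call a set {\em critical} if it is monotone, contains $\alpha$,
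and does not contain $\beta$.
For zero-sum payoffs the critical sets are the $p-1$ non-trivial threshold sets.
In the example of Section \ref{s-lex} they are $134$, $34$, and $4$.

\begin{theorem}
\label{t-which}
Let $u$ and $w$ have no ties.
The following properties of a family $\cF\subseteq2^\Omega$ are equivalent:
\begin{enumerate}
\item[(i)] the game $(g;u,w)$ has a NE for every finite surjective form
$g:X\times Y\to\Omega$ in which all sets of $\cF$ are determined;
\item[(ii)] $\cF$ contains all critical sets.
\end{enumerate}
\end{theorem}

If $\alpha=\beta$, then there are no critical sets, and any pair of strategies
with outcome $\alpha$ is a NE. So both properties hold.
In the rest of the proof we assume that $\alpha\ne\beta$ and put
$\Omega'=\Omega\setminus\{\alpha,\beta\}$.

\subsection{The critical sets suffice}
Suppose that all critical sets are determined and that there is no NE.
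Then
\begin{enumerate}
\item[$(*)$] no best response of Bob yields $\alpha$, and
no best response of Alice yields $\beta$,
\end{enumerate}
since such a response would complete a NE.

In the order $\sqsubseteq$, the outcome $\alpha$ is maximal and $\beta$ is minimal.
Hence, the critical sets are $W_t=U'_t\cup\{\alpha\}$, where
$\Omega'=U'_0,\dots,U'_M=\emptyset$ is the list of the monotone sets for the payoffs
restricted to $\Omega'$. (If $\Omega'$ is empty, then $M=0$.)
By $(*)$, Bob does not win $W_0=\Omega\setminus\{\beta\}$ and
Alice does not win $W_M=\{\alpha\}$.
So Alice wins $W_0$ and Bob wins $W_M$.
Therefore, for some $t<M$, a strategy $x$ of Alice wins $W_t$ and
a strategy $y$ of Bob wins $W_{t+1}$.

Let $c$ be the corner of $U'_t$, and apply \eqref{e-next} to $\Omega'$.
We obtain that $g(x,y)=c$, that $w\le w(c)$ on $g(x)\setminus\{\alpha\}$, and
that $u\le u(c)$ on $g(y)\setminus\{\beta\}$.
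By $(*)$, a best response to $x$ gives Bob at most $w(c)$, and
a best response to $y$ gives Alice at most $u(c)$.
Thus, $(x,y)$ is a NE. This contradiction proves that (ii) implies (i).

\subsection{No critical set can be omitted}
Let $U$ be critical. It is enough to construct a finite surjective form with no NE
in which every set other than $U$ is determined. Consider the table
$$
\begin{array}{|c|c|}
\hline \alpha & \beta\\
\hline \beta & \alpha\\
\hline \beta & \beta\\
\hline
\end{array}
$$
Alice chooses either a number $a\in\Omega'\setminus U$ or a row.
Bob chooses either a number $b\in\Omega'\cap U$ or a column.
If both choose numbers, then the outcome is $\min(a,b)$.
If only one does, then this number is the outcome.
Otherwise, the outcome is read from the table. This form is surjective.

Let us check that there is no NE.
Suppose that the outcome is Alice's number $a$.
If Bob plays a number $b$, then $b>a$, and Alice gets $b$ by switching to a row.
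If he plays a column, then she can get $\alpha$.
Suppose next that the outcome is Bob's number $b$.
If Alice plays a number $a$, then $a>b$, and $w(a)>w(b)$ by \eqref{e-order},
because $b\in U$ and $a\notin U$. Bob gets $a$ by switching to a column.
If she plays a row, then he can get $\beta$.
Finally, if a row meets a column, then one of the players does not have the
best outcome and can switch to it.

Now let $S\ne U$. Suppose first that $S$ and $U$ differ on $\Omega'$, and let $j$ be
the least element of $(S\sd U)\cap\Omega'$.
If $j\in S\setminus U$, then Alice's strategy $j$ has the support
$\{j\}\cup\{b\in\Omega'\cap U\mid b<j\}$, which is contained in $S$.
If $j\in U\setminus S$, then Bob's strategy $j$ has the support
$\{j\}\cup\{a\in\Omega'\setminus U\mid a<j\}$, which is disjoint from $S$.

Suppose now that $S$ and $U$ agree on $\Omega'$.
If $\beta\in S$, then the third row wins $S$, as its support is
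$\{\beta\}\cup(\Omega'\cap U)$.
If $\beta\notin S$, then $\alpha\notin S$, because $S\ne U$.
Then each column wins $S$, as its support is
$\{\alpha,\beta\}\cup(\Omega'\setminus U)$.
This completes the proof of Theorem \ref{t-which}. \qed

\section{Lexicographically safe NE}
\label{s-safe}
\subsection{Lexsafe NE may require exponentially more calls}

\begin{proposition}
\label{p-gap}
Let $p\ge2$, $u(j)=j$ for all $j$, $w(j)=-j$ for $j<p$, and $w(p)=0$.
For every tight form a NE can be found with $\lceil\log_2(2p-1)\rceil$ calls.
Yet, a deterministic algorithm that finds a lexsafe NE of Alice, or just its outcome,
needs at least $p-1$ calls on some tight form.
\end{proposition}

\begin{proof}
The Pareto chains are the $p$ singletons and the $p-1$ pairs $\{j,p\}$.
So $N=2p-1$, and Theorem \ref{t-upper} gives the first claim.

Consider the $2^{p-1}$ forms $g_Z$ with $1\in Z$.
Their thresholds $\nu(Z)$ are consecutive integers.
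The lexsafe strategies of Alice in $g_Z$ have the support $Z$.
Hence, the outcome of her lexsafe NE maximizes $w$ over $Z$.
It is $p$ if $\nu(Z)$ is odd and $1$ if $\nu(Z)$ is even.
As in the proof of Theorem \ref{t-lower}, $r$ calls split the thresholds into at most
$2^r$ intervals, each of which must be a single point. So $r\ge p-1$.
\end{proof}

\subsection{Safe strategies without tightness}
The advantage of a lexsafe strategy is that Alice can choose it without knowing $w$.
This advantage can be kept under a weaker assumption than tightness,
if something is known about the conflict between the players.
Let $\trianglelefteq$ be a partial order on $\Omega$.
An {\em up-set} is a set $U$ such that $i\in U$ and $i\trianglelefteq j$ imply $j\in U$.

\begin{theorem}
\label{t-safe}
Suppose that all up-sets of $\trianglelefteq$ are determined in $g$, and that $u$ is
non-decreasing along $\trianglelefteq$.
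With at most $p$ calls on up-sets and polynomial additional time,
one can find a strategy $x$ of Alice with the following property.
For every $w$ that is non-increasing along $\trianglelefteq$, one more call on an up-set
gives a strategy $y$ such that $(x,y)$ is a NE of $(g;u,w)$.
\end{theorem}

\begin{proof}
We carry out the argument of \cite{LR14,GN23} within the up-sets.
Number the outcomes so that $u$ does not decrease and $i\trianglelefteq j$ implies $i\le j$.
Let $L$ be the up-set of least $\nu$ that Alice wins.

Suppose that $C=L\cap\{1,\dots,j-1\}$ is known.
If $i\trianglelefteq j$ for some $i\in C$, then $j\in L$.
Otherwise $C\cup\{j+1,\dots,p\}$ is an up-set, and we call the oracle on it.
If $j\notin L$, then this set contains $L$, and Alice wins it.
If $j\in L$, then it has smaller $\nu$ than $L$, and Bob wins it.
Thus, at most $p$ calls determine $L$.
If $L\ne\Omega$, then the call for the largest $j\notin L$ is made on $L$ itself.
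So in all cases we have a strategy $x$ winning $L$.

Given $w$, let $c$ be the least element of $L$ that maximizes $w$ over $L$.
It is minimal in $L$ with respect to $\trianglelefteq$.
Hence, $(L\setminus\{c\})\cup\{c+1,\dots,p\}$ is an up-set with smaller $\nu$ than $L$,
and some strategy $y$ of Bob wins it.
As in the last paragraph of the proof of Theorem \ref{t-lex}, $(x,y)$ is a NE.
\end{proof}

If no two distinct outcomes are comparable, then all sets are up-sets, all payoffs are
allowed, and $x$ is lexsafe. This case is Theorem \ref{t-known}(b).

\section{Examples of oracles}
\label{s-examples}
\subsection{Summary}
Theorem \ref{t-upper} applies to the four oracles studied in \cite{GN23}:
deterministic graphical games, Jordan games, monotone bargaining, and veto voting.
Their forms are tight.
Here we consider games whose forms need not be tight, even after the outcomes with equal
payoff vectors are merged, so that Theorem \ref{t-known} does not give a NE.

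\subsection{Bottleneck payoffs and parity sets}
Let the outcomes be the non-empty subsets $\omega$ of a finite set $E$, and let
$\rho_A,\rho_B:E\to\mathbb R$ be {\em local rewards}.
The {\em max-payoffs} are
$$u(\omega)=\max_{e\in\omega}\rho_A(e),\qquad w(\omega)=\max_{e\in\omega}\rho_B(e).$$
The {\em min-payoffs} are obtained by replacing both maxima by minima.
The {\em parity set} of a priority function $\pi:E\to\{0,1,2,\dots\}$ consists of
the outcomes $\omega$ for which $\max_{e\in\omega}\pi(e)$ is even.

\begin{theorem}
\label{t-parity}
Suppose that all parity sets are determined in $g$.
Then, for any local rewards, the game with max-payoffs and the game with min-payoffs
each have a NE formed by winning strategies for two parity sets.
It can be found with at most $2|E|$ calls on parity sets, whose priorities are
at most $2|E|+1$, and additional time polynomial in $|E|$.
\end{theorem}

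\begin{proof}
Replace each outcome by its payoff vector, and take the grid
$\rho_A(E)\times\rho_B(E)$ as the new set of outcomes.
By Theorem \ref{t-upper} and Proposition \ref{p-cases}(b), it suffices to
express the $\pm1$ game of each monotone subset $U$ of the grid by a parity set.

Let $b_1<\dots<b_l$ be the values of $\rho_B$. For $s\in\rho_A(E)$ and $1\le i\le l$ put
$$\varphi(s)=2\,|\{j\mid(s,b_j)\in U\}|,\qquad\psi(b_i)=2i-1.$$
Since $U$ is monotone, the indices $j$ with $(s,b_j)\in U$ form an initial segment,
which does not shrink as $s$ grows.
Hence, $\varphi$ and $\psi$ are non-decreasing, and
$$(s,b_i)\in U\quad\Longleftrightarrow\quad\varphi(s)>\psi(b_i).$$
The values of $\varphi$ are even and those of $\psi$ are odd.

For max-payoffs set $\pi(e)=\max\{\varphi(\rho_A(e)),\psi(\rho_B(e))\}$.
The largest priority on $\omega$ is $\max\{\varphi(u(\omega)),\psi(w(\omega))\}$.
For min-payoffs set $\pi(e)=2l+1-\min\{\varphi(\rho_A(e)),\psi(\rho_B(e))\}$.
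The largest priority on $\omega$ is $2l+1-\min\{\varphi(u(\omega)),\psi(w(\omega))\}$.
In both cases it is even if and only if $\varphi(u(\omega))>\psi(w(\omega))$, that is,
if and only if the payoff vector of $\omega$ is in $U$.
\end{proof}

A related translation of a single reward function into priorities was used for
zero-sum games by Hunter and Raskin \cite{HR14}.

\subsection{Games on digraphs}
Let $\Gamma=(V,E)$ be a finite digraph in which every vertex has an outgoing arc.
The vertices are divided between Alice and Bob, and an initial position $v_0$ is fixed.
The owner of the current position chooses the next arc.
A strategy may depend on the history; it is {\em stationary} if it depends only on the
current position. A pair of strategies defines an infinite play $e_1,e_2,\dots$

Given priorities on the arcs, Alice wins the {\em parity game} if the largest priority
that occurs infinitely often is even. She wins the {\em weak parity game} if the largest
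priority that occurs at all is even. We use the following known facts.
In both games one of the players has a stationary strategy that wins against all
strategies of the opponent; see \cite{EJ91,Mos91} and \cite{LT00,Cha08}, respectively.
Such a strategy can be found in quasi-polynomial time for parity games \cite{CJKLS17} and
in polynomial time for weak parity games \cite{Cha08}.
(To move the priorities to vertices, subdivide each arc and give the old vertices
priority $0$.)

\begin{theorem}
\label{t-graph}
Let $F$ be one of the functionals $\sup$, $\inf$, $\limsup$, $\liminf$.
For arbitrary local rewards $\rho_A,\rho_B$, let the payoffs of a play be
$F(\rho_A(e_1),\rho_A(e_2),\dots)$ and $F(\rho_B(e_1),\rho_B(e_2),\dots)$.
Then the game that starts at $v_0$ has a NE in pure stationary strategies,
even when history-dependent deviations are allowed.
It can be computed in polynomial time for $\sup$ and $\inf$, and in
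quasi-polynomial time for $\limsup$ and $\liminf$.
\end{theorem}

\begin{proof}
Let $X$ and $Y$ consist of all pure strategies.
For $\sup$ and $\inf$, let the outcome be the set of arcs that occur in the play.
For $\limsup$ and $\liminf$, let it be the set of arcs that occur infinitely often.
The payoffs are then max-payoffs or min-payoffs, and the $\pm1$ games of the parity sets
are weak parity games or parity games, respectively.
Apply Theorem \ref{t-parity} with an oracle that always returns a stationary strategy.
\end{proof}

For example, take one position of Alice and one of Bob, each having two arcs to the other
with the rewards $(1,0)$ and $(0,1)$.
For $F=\sup$ or $F=\limsup$, the stationary strategies give the table of payoff vectors
$$
\begin{array}{|c|c|}
\hline (1,0) & (1,1)\\
\hline (1,1) & (0,1)\\
\hline
\end{array}
$$
This form is not tight, because the set $\{(1,1)\}$ is not determined.
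This set is not monotone.

\begin{remark}
Le Roux \cite{LR14} obtained pure stationary NE when the preferences of both players
depend on one common priority of the play; in that case the form is tight.
In Theorem \ref{t-graph} the two reward functions are unrelated.
Rewards $0$ and $1$ give the reachability, safety, B\"uchi, and co-B\"uchi objectives.
For these, Alluwaym, Main, and Schewe \cite{AMS26} construct stationary equilibria
for any number of players, using randomization.
For $\limsup$ and $\liminf$, Theorem \ref{t-graph} does not extend to three players.
Indeed, there is a three-person deterministic graphical game with no NE in pure stationary
strategies \cite{BGMOV18}. To encode it, put the terminal payoffs on loops at the terminals
and the payoffs of the infinite plays on all other arcs.
\end{remark}

\subsection{Vector game forms}
Let $X,Y$ be finite, and let $g_v$ assign to each pair $(x,y)$ a non-negative non-zero
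vector in $\mathbb R^E$.
This {\em vector game form} is {\em zero-sum-solvable} if the matrix
$\langle\rho,g_v(x,y)\rangle$ has a saddle point for every $\rho\in\mathbb R^E$.
This property does not guarantee a NE for two linear payoffs \cite{Gur88,GN22b}.
It does for bottleneck payoffs.
Let $g(x,y)\subseteq E$ be the set of indices of the positive coordinates of $g_v(x,y)$.

\begin{proposition}
\label{p-vector}
If $g_v$ is zero-sum-solvable, then, for any local rewards,
$g$ has a NE with max-payoffs and a NE with min-payoffs.
\end{proposition}

\begin{proof}
Given priorities $\pi$, put $\rho(e)=(-K)^{\pi(e)}$.
There are finitely many pairs $(x,y)$.
So, for $K$ large enough, $\langle\rho,g_v(x,y)\rangle$ is positive when the largest
priority on $g(x,y)$ is even, and negative when it is odd.
Take a saddle point $(x,y)$ of this matrix.
If its value is positive, then $x$ wins the parity set of $\pi$; otherwise $y$ does.
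Thus, Theorem \ref{t-parity} applies.
\end{proof}

For instance, consider a finite stochastic game with perfect information and a fixed
initial position. Let $X$ and $Y$ be the sets of pure stationary strategies, and let
$g_v(x,y)$ be the vector of expected limiting frequencies of the moves.
This form is zero-sum-solvable, because zero-sum mean payoff games of this kind have
optimal pure stationary strategies \cite{LL69}; see \cite[Section 2.3]{GN22b}.
Hence, the game on $X\times Y$ has a NE if both players evaluate a pair of strategies by
their worst move of positive frequency, or both by their best one.

\end{document}
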